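# From Input Smoothness to the Cost of Overfitting in State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state space model (SSM) is often trained with a weak penalty, such as weight decay or the data-dependent measure $\tau$ of Liu and Li (2024). We ask what test risk these two penalties deliver when the model can memorize its training set. For a large class of input processes with smoothness $H$, and arbitrary square-integrable labels, we show that (1) the interpolating SSM with the smallest $\tau$ has limiting risk exactly $1+2H$ times the best risk of any SSM; (2) for weight decay the factor is exactly $2+2H$. For diffusion inputs with additive noise, the factors are $2$ and $3$. Both results are endpoints of an identity between training and test risk that holds along the regularization path. The main tool is a comparison inequality for the least energy needed to track a Gaussian process.

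## 1 Introduction

Linear recurrences are a standard component of models for long sequences (Gu et al., 2022a,b). Their basic form is the SSM $h'=Ah+Bx$, with output $Ch$. It convolves the input with the kernel $\rho_\theta(s)=Ce^{As}B$. Liu and Li (2024) bounded the generalization gap of this model through a measure $\tau(\theta)$, which weighs the kernel against the mean and variance of the input. They proposed $\tau$ as a regularizer, contrasted it with weight decay, and argued that temporal dependence in the data governs generalization.

Their analysis leaves two things unexplained. The measure $\tau$ involves the covariance $K(s,t)$ only on its diagonal, so it is the same for rough and smooth inputs with equal means and variances. Also, an upper bound cannot show that one penalty is better than another. We therefore ask:

> *When $\tau$ or weight decay chooses among SSMs that fit the data equally well, what is the test risk of the chosen model, and how does temporal dependence enter it?*

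We give an exact answer as the sample size grows. Let $R_*$ be the best population risk of any SSM. Temporal dependence enters the ratio of the test risk to $R_*$ only through the smoothness exponent $H$, which the bound of Liu and Li absorbs into a constant. Our contributions are the following.

- We prove a generalization bound for SSMs whose leading constant is attained. It remains informative for interpolating models, where the earlier bound diverges.
- We derive a limiting identity between training and test risk that contains no unknown constant. At interpolation it gives $(1+2H)R_*$ for $\tau$ and $(2+2H)R_*$ for weight decay.
- We conclude that, at any common limiting training risk below $R_*$, the penalty $\tau$ gives a strictly smaller test risk than weight decay.

All of $A,B,C$ are trained. The inputs need not be Gaussian or stationary, and no model is assumed for the labels.

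## 2 Related Works

**Generalization of SSMs.** Liu and Li (2024) and Rácz et al. (2024) give Rademacher upper bounds in terms of norms of the system. Moakher et al. (2025) compute exact risks for a ridge readout on a fixed recurrent representation. Here the recurrence is trained, and neither penalty is a Hilbert norm of the kernel.

**Overfitting of linear predictors.** For ridgeless regression with covariance eigenvalues $j^{-\alpha}$, the limiting risk is $\alpha$ times the noise level under a Gaussian design ansatz (Mallinar et al., 2022; Zhou et al., 2024). Cheng and Montanari (2024) give rigorous ridge asymptotics. Sharp results for $\ell_1$ penalties cover isotropic or well-conditioned designs (Li and Wei, 2021; Wang et al., 2022; Celentano et al., 2023; Kur and Pathak, 2026). For other covariances, Koehler et al. (2021) and Adamczak et al. (2026) give sufficient conditions for consistency. To our knowledge, no exact overfitting factor was known for a non-Hilbert penalty on stochastic process inputs.

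Our reduction from risks to Gaussian widths follows Gordon (1985), Thrampoulidis et al. (2015) and Zhou et al. (2021, 2022). The main new work is to find the asymptotics of those widths. The fact that weight decay on two factors acts as an $\ell_1$ penalty is also known (Neyshabur et al., 2015; Gunasekar et al., 2018).

**Least energy approximation.** Lifshits and Setterqvist (2015) proved that the least energy of a path in a uniform tube around Brownian motion has an asymptotic constant. Kabluchko and Lifshits (2015) treat more general processes, with a quadratic penalty in place of the tube. We prove that such a constant exists for every $H>0$, for tubes in time and in frequency. Our approximation scheme is modeled on the use of correlation inequalities in small ball theory (Li, 1999).

## 3 Preliminaries

Section 3.1 defines the model and the penalties. Section 3.2 explains where the two factors come from.

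### 3.1 SSMs and two penalties

Fix a horizon $T$. We index the input by its lag from the terminal time, so the SSM $\theta=(C,A,B)$ outputs $\int_0^T\rho_\theta(s)x(s)\,ds$. Given i.i.d. copies $(x_i,y_i)$ of $(x,y)$, set

$$R_n(\theta)=\frac1n\sum_{i=1}^n\Big(\int_0^T\rho_\theta x_i-y_i\Big)^2,\qquad R(\theta)=\mathbb E\Big(\int_0^T\rho_\theta x-y\Big)^2 .$$

Let $\Theta_m$ be the set of real SSMs with at most $m$ states and $A+A^\top\preceq0$. It contains the real forms of stable complex diagonal models. Every stable SSM satisfies this condition after a change of basis, which leaves its kernel unchanged. Put

$$\Theta_\infty=\bigcup_m\Theta_m,\qquad R_*=\inf_{\Theta_\infty}R,\qquad r(\theta)=\sqrt{R(\theta)-R_*}.$$

With $\mu(s)=\mathbb Ex(s)$ and $w(s)=\sqrt{\operatorname{Var}x(s)}$, the measure of Liu and Li is

$$\tau(\theta)=\Big(\int_0^T|\rho_\theta|\,w+\Big|\int_0^T\rho_\theta\,\mu\Big|\Big)^2 .$$

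Weight decay acts on $B$ and $C$. As is customary for SSMs, it does not act on $A$. To treat both penalties together, we write each as $\nu(\theta)^p$ and fix an exponent $\gamma$ and a state budget $m_n$:

| Penalty | $\nu(\theta)$ | $p$ | $\gamma$ | State budget |
|---|---|---|---|---|
| $\tau$ | $\sqrt{\tau(\theta)}$ | $2$ | $1+2H$ | $m_n/n\to\infty$ |
| Weight decay | $\frac12(\lVert B\rVert^2+\lVert C\rVert^2)$ | $1$ | $2+2H$ | $m_n\ge 2n+2$ |

The normalized size of a model is $b(\theta)=n^{-\gamma/2}\nu(\theta)$.

### 3.2 Motivation: a linear regression heuristic

This subsection is informal and is not used in the proofs. In Gaussian linear regression, a convex set of predictors with excess risk $r^2$ can fit $n$ labels once its Gaussian width reaches $\sqrt{n(R_*+r^2)}$. Suppose the predictors of size at most $\nu$ and excess risk at most $r^2$ have width $c\,\nu^{1/\gamma}r^{1-1/\gamma}$. The smallest interpolator then minimizes $\sqrt{R_*+r^2}/r^{1-1/\gamma}$. This gives $R_*+r^2=\gamma R_*$.

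To guess $\gamma$, consider kernels spread over $N$ frequencies of order $N$, with unit output variance. They form a set of width about $\sqrt N$. Their $L^1$ norm is about $N^{H+1/2}$, which suggests $\gamma=1+2H$ for $\tau$. Weight decay instead pays for the sum of the amplitudes of the modes. This sum is about $N^{H+1}$, which suggests $\gamma=2+2H$.

The minimization over $r$ needs the exact asymptotics of the width. Bounds up to constant factors would not determine the risk.

## 4 Main results

We state the generalization bound in Section 4.1, apply it to trained models in Section 4.2, and compare the penalties in Section 4.3.

### 4.1 A sharp generalization bound for SSMs

**Assumption 1.** The input is $x=g+u$ on $[0,T]$, where:

1. $g$ is a centered stationary Gaussian process with covariance $\int e^{i\omega s}f(\omega)\,d\omega$. The density $f$ is positive and continuous, and $|\omega|^{1+2H}f(\omega)\to a$ as $|\omega|\to\infty$, for some $a,H>0$.
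2. $u$ is a random function whose norm in the Sobolev space $W^{H+1/2,2}[0,T]$ has a finite second moment.
3. $w>0$ on $[0,T]$, $\mathbb Ey^2<\infty$, and $R_*>0$.

The dependence among $g$, $u$ and $y$ is arbitrary.

**Theorem 1.** *Under Assumption 1, for each penalty there is a constant $c\in(0,\infty)$, not depending on the labels, with the following properties. Define*

$$\Psi(b,r)=\sqrt{R_*+r^2}-c\,b^{1/\gamma}r^{1-1/\gamma},\qquad \Psi_*(b)=\min_{r\ge0}\Psi(b,r).$$

*(i) Let $\theta_n\in\Theta_\infty$ depend on the data, with $b(\theta_n)$ and $R_n(\theta_n)$ bounded in probability. Then $r(\theta_n)$ is bounded in probability, and*

$$\sqrt{R(\theta_n)}\le\sqrt{R_n(\theta_n)}+c\,\frac{\nu(\theta_n)^{1/\gamma}\,r(\theta_n)^{1-1/\gamma}}{\sqrt n}+o_P(1).\tag{1}$$

*(ii) For every $b>0$, in probability,*

$$\inf\big\{\sqrt{R_n(\theta)}:\theta\in\Theta_{m_n},\ b(\theta)\le b\big\}\to\Psi_*(b)_+ .$$

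*If $\Psi_*(b)<0$, then with probability tending to one some such $\theta$ has $R_n(\theta)=0$.*

Part (ii) shows that $c$ cannot be lowered in (1). The proof is in Appendices A–C.

**Proof sketch.** By duality, the widths in Section 3.2 are determined by the least Cameron–Martin energy needed to stay in a narrow tube around $g$. The tube is in time for $\tau$, and in frequency for weight decay. We show that the mean energy is monotone in the covariance, and deduce a triangle inequality for it. This lets us replace $g$ by independent blocks, whose energies add. Gordon's inequality then converts widths into risks.

**Discussion of Assumption 1.** Matérn processes of smoothness $H$ satisfy the first two conditions with $u=0$. So does every diffusion $dx=\beta_s\,ds+\sigma\,dW_s$ with constant $\sigma>0$ and $\mathbb E\,x(0)^2+\mathbb E\int_0^T\beta_s^2\,ds<\infty$, with $H=1/2$. Indeed, let $g$ be the stationary solution of $dg=-g\,ds+\sigma\,dW_s$. Then $u=x-g$ has derivative $\beta+g$. The assumption is invariant under time reversal, so our indexing by lag is harmless.

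Any input law with finite relative entropy with respect to $g$ also has the form $g+u$, by the transport inequality on Gaussian space (Talagrand, 1996; Feyel and Üstünel, 2004). An example is $g$ conditioned on a Hölder ball, which has the deterministic Hölder constant required by Liu and Li.

**Comparison to previous bounds.** Theorem 1 implies that interpolation requires $\tau$ of order $n^{1+2H}$. At that size, the bound of Liu and Li is of order $n^{1/2+2H}$ up to logarithms. We show next that the true gap converges to a finite limit.

### 4.2 The bound as a law of overfitting

Let $\lambda_n\ge0$ be deterministic. If $\lambda_n>0$, let $\hat\theta_n$ minimize $R_n+\lambda_n\nu^p$ over $\Theta_{m_n}$ up to a factor $1+o(1)$. If $\lambda_n=0$, let it minimize $\nu$ among the interpolators in $\Theta_{m_n}$, up to such a factor. Write $\hat R=R(\hat\theta_n)$ and $\hat R_n=R_n(\hat\theta_n)$.

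**Theorem 2.** *Under Assumption 1, for every sequence $\lambda_n\to0$ and every such choice of $\hat\theta_n$,*

$$\hat R+(\gamma-1)\sqrt{\hat R\,\hat R_n}\ \to\ \gamma R_*\quad\text{in probability.}\tag{2}$$

*If $\lambda_nn^{p\gamma/2}\to\ell\in[0,\infty]$, then both risks converge in probability to constants:*

- *if $\ell=0$, then $\hat R_n\to0$ and $\hat R\to\gamma R_*$;*
- *if $0<\ell<\infty$, the limit of $\hat R$ lies strictly between $R_*$ and $\gamma R_*$;*
- *if $\ell=\infty$, both risks tend to $R_*$.*

The proof is in Appendix D. In particular, a vanishing $\tau$ penalty is consistent if and only if $\lambda_nn^{1+2H}\to\infty$. For weight decay the condition is $\lambda_nn^{1+H}\to\infty$.

**An example.** Take the label $y=\sin x(T/2)$ used by Liu and Li, with a centered Matérn input of unit variance. The best linear predictor is $e^{-1/2}x(T/2)$. Hence both $R_*$ and the function $\tau$ are the same for every $H$. The limiting risks at interpolation still differ:

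| Smoothness $H$ | Smallest $\tau$ | Smallest weight norm |
|---|---|---|
| $1/2$ | $2R_*$ | $3R_*$ |
| $3/2$ | $4R_*$ | $5R_*$ |
| $5/2$ | $6R_*$ | $7R_*$ |

Stronger short-range dependence makes memorization more costly.

### 4.3 The bound as a comparison of regularizers

Suppose both penalties are tuned to the same limiting training risk $t^2<R_*$. By (2), each limiting test risk solves

$$R-R_*=(\gamma-1)\big(R_*-t\sqrt R\big).$$

The left side increases in $R$ and the right side does not. At $R=R_*$ the right side is larger. So the root is unique, both sides are positive there, and the root strictly increases with $\gamma$. **At equal limiting training risk below $R_*$, the penalty $\tau$ therefore has a strictly smaller limiting test risk than weight decay.** At interpolation the difference is exactly $R_*$, for every $H$.

**Frozen input weights.** Diagonal SSMs often fix $B$ and decay only $C$. This does not remove the difference.

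**Proposition 1.** *Let $A$ consist of $M$ trainable diagonal blocks $\begin{pmatrix}-\alpha_j&\omega_j\\-\omega_j&-\alpha_j\end{pmatrix}$ with $\alpha_j\ge0$, and fix $B=(1,0,\dots,1,0)^\top$. If $M/n\to\infty$, Theorems 1 and 2 hold for this class with $\nu=\sqrt M\|C\|$, $p=2$ and $\gamma=2+2H$.*

The proof is in Appendix E. If $A$ is also frozen, at undamped Fourier frequencies, then decay on $C$ is ridge regression on the kernel. The ridge formula of Section 2 predicts the factor $1+2H$ in that case. This points to the trainable eigenvalues as the source of the extra $R_*$.

## 5 Discussions

We determined the cost of overfitting for single-layer SSMs under $\tau$ and under weight decay. The result identifies the feature of temporal dependence that controls this cost, and gives a precise sense in which $\tau$ is the better penalty.

The theory has limits. It concerns near-global minimizers, continuous-time inputs and a fixed horizon, and it gives no convergence rate. It does not rank the penalties when both are tuned to be consistent. Infinitely smooth inputs are not covered, including the squared-exponential covariance in the experiments of Liu and Li. Growing horizons and deep models remain open.

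## A The energy of a Gaussian family

A *family* is a collection $Z=(Z_t)$ of centered, jointly Gaussian variables. If it is finite, write $Z_t=\langle a_t,\xi\rangle$ with $\xi$ a standard normal vector. Define its *energy* by

$$\mathcal E(Z)=\mathbb E\operatorname{dist}(\xi,\mathcal C)^2,\qquad \mathcal C=\{z:|\langle a_t,z\rangle|\le1\text{ for all }t\}.$$

Convex duality gives

$$\operatorname{dist}(\xi,\mathcal C)^2=\max_q\Big\{2\sum_tq_tZ_t-\operatorname{Var}\Big(\sum_tq_tZ_t\Big)-2\|q\|_1\Big\},\tag{3}$$

so the energy depends only on the covariance. For an infinite family, take the supremum over finite subfamilies. The energy does not decrease when we add variables or multiply by a scalar larger than one.

**Lemma 1.**

- *(a) $\mathcal E(Z)\le\dim\operatorname{span}Z$, and $\mathcal E(Z)\le-2\log P(\sup|Z|\le1)$.*
- *(b) The energy of a union of independent families is the sum of their energies.*
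- *(c) If $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\mathcal E(Z)\le\mathcal E(Z')$.*
- *(d) If $Z,Z'$ are jointly Gaussian with the same index set, and $0<\alpha<1$, then*

$$\mathcal E(Z+Z')\le\mathcal E(\alpha^{-3/2}Z)+\mathcal E((1-\alpha)^{-3/2}Z').$$

*Proof.* It suffices to treat finite families.

(a) The first bound follows from $0\in\mathcal C$, with $\xi$ of minimal dimension. Talagrand's inequality (1996) states that the squared 2-Wasserstein distance of a law from the standard normal law is at most twice its relative entropy. Apply it to the law of $\xi$ conditioned on $\mathcal C$ to get the second bound.

(b) The set $\mathcal C$ is a product.

(c) First note that, for independent $Z,Z'$, the constraint set of $Z+Z'$ contains $\alpha\mathcal C\times(1-\alpha)\mathcal C'$. Hence

$$\mathcal E(Z+Z')\le\mathcal E(Z/\alpha)+\mathcal E(Z'/(1-\alpha)).\tag{4}$$

Let $\zeta$ be an independent standard normal vector. Then $\mathcal E(Z+\delta\zeta)\to\mathcal E(Z)$ as $\delta\to0$. The lower limit follows from (3) and Fatou's lemma. The upper limit follows from (4) and (a), letting $\alpha\uparrow1$ afterwards. So we may assume that $\Sigma=\operatorname{Cov}Z$ is invertible.

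Put $\Xi=\operatorname{Cov}Z'-\Sigma\succeq0$ and $M_s=(\Sigma+s\Xi)^{1/2}$. For the family $M_s\xi$, let $v(\xi)$ be $\xi$ minus its projection onto the constraint set. The unique maximizer in (3) is $q=M_s^{-1}v$. By the envelope theorem and dominated convergence,

$$\frac d{ds}\mathcal E(M_s\xi)=2\,\mathbb E\langle Dv,\xi-v\rangle,\qquad D=\dot M_sM_s^{-1}.$$

Here $D+D^\top=M_s^{-1}\Xi M_s^{-1}\succeq0$.

The map $v$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $J$ is therefore symmetric, with $0\preceq J\preceq I$ almost everywhere. Gaussian integration by parts shows that the derivative equals

$$\operatorname{tr}\big[(D+D^\top)(\mathbb EJ-\mathbb E\,vv^\top)\big].$$

The constraint set is symmetric, so $v$ is odd and $\mathbb Ev=0$. The Gaussian Poincaré inequality gives $\mathbb E\,vv^\top\preceq\mathbb EJ^2\preceq\mathbb EJ$. The derivative is thus nonnegative.

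(d) We have $\operatorname{Cov}(Z+Z')\preceq\operatorname{Cov}Z/\alpha+\operatorname{Cov}Z'/(1-\alpha)$. Apply (c), and then (4) to independent copies. ∎

## B Asymptotics of the energy

Write $g(\rho)=\int g\,\rho$ for a kernel or measure $\rho$ on $[0,T]$. Each penalty has a set of *atoms*:

- for $\tau$, the measures $\delta_s/w(s)$, with $s\in[0,T]$;
- for weight decay, the kernels $\cos(\omega s+\vartheta)$, with $\omega\ge0$ and $\vartheta\in\mathbb R$.

Let $Z$ be the family obtained by applying $g$ to the atoms. In the second case we identify $Z$ with the complex process $\int_0^Te^{-i\omega s}g(s)\,ds$, whose modulus is the supremum over $\vartheta$. Note that $w$ is continuous, by Assumption 1 and the Sobolev embedding.

For $\tau$ we also need atoms that an SSM can realize. Let $F_M$ be the $T$-periodic Fejér kernel of degree $M$ with unit mass. The *Fejér atoms* are the kernels

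$$F_M(s-\cdot)\Big/\int_0^TF_M(s-s')w(s')\,ds',\qquad s\in[0,T].$$

Each satisfies $\int w|\rho|=1$. Their family is $\mathcal A_MZ$, where $\mathcal A_M$ averages against the probability density proportional to $F_M(s-s')w(s')$.

**Proposition 2.** *For each penalty there is $\kappa\in(0,\infty)$ such that, as the real parameter $N$ tends to infinity,*

$$\mathcal E(N^{(\gamma-1)/2}Z)/N\to\kappa.$$

*For $\tau$, also $\liminf\mathcal E(N^H\mathcal A_MZ)/N\ge\kappa$ whenever $M/N\to\infty$.*

*Proof.* Put $Z_N=N^{(\gamma-1)/2}Z$.

**Step 1: reduction to a decomposition.** Call a sequence of families $D_N$ *$\eta$-small* if, for all large $N$,

$$\dim\operatorname{span}D_N\le\eta N\qquad\text{or}\qquad P(\sup|D_N|\le\eta)\ge e^{-\eta N}.$$

Then $\mathcal E(D_N/\eta)\le2\eta N$ by Lemma 1(a). Suppose $Z_N-Y_N$ is a sum of at most seven $\eta$-small sequences, with everything jointly Gaussian. Fix $0<\alpha<\alpha'$. For $\eta$ small enough in terms of $\alpha,\alpha'$, repeated use of Lemma 1(d) gives, for large $N$,

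$$\mathcal E(\alpha Z_N)\le\mathcal E(\alpha'Y_N)+14\eta N.\tag{5}$$

The same holds with $Y_N$ and $Z_N$ exchanged.

For every $\eta$, Steps 2–4 construct such a $Y_N$ for which $\mathcal E(\alpha Y_N)/N$ has a finite limit for every $\alpha$. This suffices for convergence. Indeed, let $\overline\kappa(\alpha)$ and $\underline\kappa(\alpha)$ be the upper and lower limits of $\mathcal E(\alpha Z_N)/N$. Using (5) in both directions and letting $\eta\to0$, we find that $\overline\kappa(1)$ is finite and at most $\underline\kappa(\alpha)$ for every $\alpha>1$. Rescaling $N$ gives $\underline\kappa(\alpha)=\alpha^{2/(\gamma-1)}\underline\kappa(1)$. Hence $\overline\kappa(1)=\underline\kappa(1)$.

To check smallness we split the index set into *cells* $J$. These are time intervals of length at most $1/N$, or frequency intervals of length one. The Gaussian correlation inequality (Royen, 2014) states that symmetric convex events are positively correlated under a centered Gaussian law. It gives

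$$P(\sup|D|\le\eta)\ge\prod_JP\big(\sup\nolimits_J|D|\le\eta\big).\tag{6}$$

We also use the standard fact that a continuous centered Gaussian process on a compact interval has positive probability of staying within any $\eta>0$ of zero.

**Step 2: low frequencies.** For even real $\varphi\in L^2$, let

$$G_\varphi(t)=\int e^{i\omega t}\varphi(\omega)\,\xi(d\omega).$$

Here $\xi$ is complex white noise with $\xi(-d\omega)=\overline{\xi(d\omega)}$ and $\mathbb E|\xi(d\omega)|^2=d\omega$. We may represent $N^Hg(s)$ as $G_{\varphi_N}(Ns)$, where $\varphi_N(\omega)^2=N^{1+2H}f(N\omega)$. Then $Z_N=Z_N[\varphi_N]$, where for the two penalties respectively

$$Z_N[\varphi](s)=\frac{G_\varphi(Ns)}{w(s)},\qquad Z_N[\varphi](\omega)=\sqrt N\int_0^Te^{-i\omega s}G_\varphi(Ns)\,ds.$$

Set $\delta=\eta/(4T)$. Let $V(s)$ be the part of $G_{\varphi_N}(Ns)$ coming from $|\omega|\le\delta$. Its $d$-th derivative has standard deviation $O(N^H(\delta N)^d)$, uniformly in $d$. Take $d=\lceil3\delta NT\rceil$. The remainder after the Taylor polynomial of degree $d-1$ has expected supremum

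$$O\big(N^H(\delta NT)^d/d!\big)=O\big(N^H(e/3)^d\big).$$

So $V$ contributes two $\eta$-small terms to $Z_N$. One has dimension at most $d$, and the other tends to zero uniformly in probability.

The remaining amplitude is $\varphi_N^+=\varphi_N1_{|\omega|>\delta}$. On $|\omega|>\delta$, its ratio to

$$\varphi^+(\omega)=\sqrt a\,|\omega|^{-H-1/2}1_{|\omega|>\delta}$$

tends to one uniformly.

**Step 3: blocks in time, for $\tau$.** Put $\sigma=\min(H,1)$ and $\|\psi\|_\sharp^2=\int\psi^2(1+|\omega|)^\sigma d\omega$. Then

$$\mathbb E(G_\psi(t)-G_\psi(t'))^2\le4|t-t'|^\sigma\|\psi\|_\sharp^2.$$

Dudley's entropy bound gives $\mathbb E\sup_{[0,1]}|G_\psi|=O(\|\psi\|_\sharp)$.

We have $\varphi_N^+\to\varphi^+$ in this norm. We can also approximate $\varphi^+$ in it by the Fourier transform $\varphi$ of an even function in $C_c^\infty$. There are $O(N)$ cells. By Markov's inequality and (6), a close enough approximation makes $Z_N[\varphi_N^+-\varphi]$ $\eta$-small. In the same way, replacing $1/w$ in $Z_N[\varphi]$ by a close enough step function costs a fourth $\eta$-small term.

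The process $G_\varphi$ is smooth and stationary, and its covariance vanishes beyond some distance $L_0$. Work in the time variable $t=Ns$. Inside each step, place as many blocks of length $L$ as possible, at distance at least $L_0$ from each other and from the endpoints. Let $Y_N$ be the simplified process on the blocks, and zero elsewhere.

The omitted set is covered by $O(N/L)+O_L(1)$ cells. Their factors in (6) have a positive lower bound independent of $N$ and $L$. For large $L$, the omitted part is thus a fifth $\eta$-small term.

The blocks are independent and have finitely many distinct laws, each of finite energy at every scale. The number of blocks with each law, divided by $N$, converges. By Lemma 1(b), so does $\mathcal E(\alpha Y_N)/N$.

**Step 4: blocks in frequency, for weight decay.** After rescaling the white noise,

$$Z_N[\varphi](\omega)=\int k(\omega-\omega')\,\varphi(\omega'/N)\,\xi(d\omega'),\qquad k(\omega)=\int_0^Te^{-i\omega s}ds.$$

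This $k$ lies in $W^{1,2}(\mathbb R)$. Let $D$ be such an integral for a general $k\in W^{1,2}$ and $\varphi\in L^2\cap L^\infty$. Put $m_J=\mathbb E\sup_J|D|^2$. The inequality $\sup_J|D|^2\le2\int_J(|D|^2+|D'|^2)$ gives

$$m_J\le2\|\varphi\|_\infty^2\|k\|_{W^{1,2}}^2,\qquad\sum_Jm_J\le2N\|\varphi\|_2^2\|k\|_{W^{1,2}}^2.$$

If $m_J\le\eta^2/2$, the corresponding factor in (6) is at least $\exp(-2m_J/\eta^2)$. So $D$ is $\eta$-small when $(\|\varphi\|_2+\|\varphi\|_\infty)\|k\|_{W^{1,2}}$ is small enough.

We now make two replacements, each costing one $\eta$-small term. First replace $\varphi_N^+$ by a fixed even step function $\varphi$ with compact support that vanishes on $[-\delta,\delta]$. Then replace $k$ by a smooth function supported in some interval $[-L_0/2,L_0/2]$.

For large $N$, the resulting process on $\omega\ge0$ uses only the noise on $(0,\infty)$. That noise is translation invariant and independent on disjoint sets. So the process has dependence range $L_0$ and is stationary inside each step, away from the endpoints. It also vanishes outside an interval of length $O(N)$.

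Form blocks as in Step 3. By Anderson's inequality, the factor in (6) for any cell is at least the factor for the stationary process with constant amplitude $\|\varphi\|_\infty$. The last two paragraphs of Step 3 therefore apply. This proves that $\kappa$ exists and is finite for both penalties.

**Step 5: positivity.** By Lemma 1(b,c), it suffices to find a subfamily of $Z_N$ with size proportional to $N$ and covariance at least $c_0I$, for a fixed $c_0>0$.

For $\tau$, use the times $j/N$. The amplitude $\varphi_N$ is bounded below on $[-\pi,\pi]$, so Parseval's identity gives the claim.

For weight decay, use the atoms $\sin(\pi js/T)$ with $1\le j\le N$. Any combination $\rho$ of them, extended by zero, satisfies $\|\rho'\|_2\le\pi N\|\rho\|_2/T$. So at least three quarters of $\int|\hat\rho|^2$ lies in $|\omega|\le2\pi N/T$. On that interval $N^{1+2H}f$ is bounded below, which gives the claim.

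**Step 6: Fejér atoms.** By Steps 2 and 3, $Z_N$ equals $Z'=Z_N[\varphi]$ plus three $\eta$-small terms. Let $I=[1/N,T-1/N]$. The operator $1_I\mathcal A_M$ preserves $\eta$-smallness, since it increases neither the supremum nor the dimension.

Fix $\varepsilon\in(0,1)$ and a cell $J\subset I$. Consider $\mathbb E\sup_{s\in J}|Z'(s-t)-Z'(s)|$, with $s-t$ taken modulo $T$. It is $O(\varepsilon)+o(1)$ for $|t|\le\varepsilon/N$, and $O(1)$ for all $t$. The mass of $F_M$ on $\varepsilon/N<|t|\le T/2$ is $O(N/(\varepsilon M))$. Hence

$$\mathbb E\sup_J|\mathcal A_MZ'-Z'|\to0\quad\text{uniformly in }J\subset I.$$

The two end cells contribute factors to (6) that are bounded below. So $1_I\mathcal A_MZ'-Z'$ is $\eta$-small.

Thus $1_I\mathcal A_MZ_N-Z_N$ is a sum of seven $\eta$-small terms. Apply (5) with $\alpha'=1$. Then let $\eta\to0$ and $\alpha\uparrow1$. ∎

## C Proof for Theorem 1

### C.1 Kernels and widths

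Let $\mathcal H$ be the completion of $L^1[0,T]$ under $\|\rho\|^2=\mathbb E\,g(\rho)^2=\int|\hat\rho|^2f$, and let $\mathbb B$ be its unit ball. The map $g$ extends isometrically to $\mathcal H$. This space contains the atoms, and the $T$-periodic trigonometric polynomials are dense in it. Write $\mathcal W(S)=\mathbb E\sup_{v\in S}g(v)$ for the Gaussian width.

Let $\mathcal K$ be the closed absolutely convex hull of the atoms. Then

$$\rho_\theta\in\nu(\theta)\,\mathcal K.\tag{7}$$

For $\tau$ this follows from $\int w|\rho_\theta|\le\nu(\theta)$. For weight decay, $e^{As}$ is a contraction semigroup, and hence the compression of a unitary group (Sz.-Nagy and Foias, 1970). The spectral theorem gives $\rho_\theta(s)=\int e^{i\omega s}\chi(d\omega)$ for a measure $\chi$ of total variation at most $\|B\|\|C\|\le\nu(\theta)$. Taking real parts proves (7).

Define

$$c=\inf_{\varepsilon>0}\big(\varepsilon+\sqrt\kappa\,\varepsilon^{-1/(\gamma-1)}\big),\qquad M_n=\lfloor(m_n-1)/2\rfloor.$$

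**Lemma 2.** *Fix $b,r>0$.*

*(a) For every orthogonal projection $\Pi$ of $\mathcal H$,*

$$\limsup n^{-1/2}\,\mathcal W(bn^{\gamma/2}\Pi\mathcal K\cap r\mathbb B)\le c\,b^{1/\gamma}r^{1-1/\gamma}.$$

*(b) There are absolutely convex hulls $\mathcal K_n$ of finitely many atoms (Fejér atoms of degree $M_n$, for $\tau$) such that*

$$\liminf n^{-1/2}\,\mathcal W(bn^{\gamma/2}\mathcal K_n\cap r\mathbb B)\ge c\,b^{1/\gamma}r^{1-1/\gamma}.$$

*Proof.* Take finitely many vectors in $\mathcal H$, with absolutely convex hull $\mathcal K'$, family $Z'$ and constraint set $\mathcal C$. The support function of an intersection is the infimal convolution of the two support functions. Hence

$$n^{-1/2}\sup_{bn^{\gamma/2}\mathcal K'\cap r\mathbb B}g=\inf_{\varepsilon>0}\big(b\varepsilon+r\,d_n(\varepsilon)\big),\qquad d_n(\varepsilon)=\frac{\operatorname{dist}(\xi,\varepsilon n^{-(\gamma-1)/2}\mathcal C)}{\sqrt n}.\tag{8}$$

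Here $\mathbb E\,d_n(\varepsilon)^2=\mathcal E(n^{(\gamma-1)/2}Z'/\varepsilon)/n$, and $\operatorname{Var}d_n(\varepsilon)\le1/n$ by the Poincaré inequality. For the full family $Z$, this normalized energy tends to $\kappa\varepsilon^{-2/(\gamma-1)}$ by Proposition 2. Also, by scaling,

$$\inf_{\varepsilon>0}\big(b\varepsilon+r\sqrt\kappa\,\varepsilon^{-1/(\gamma-1)}\big)=c\,b^{1/\gamma}r^{1-1/\gamma}.$$

(a) Projecting the atoms decreases their covariance, and so their energy by Lemma 1(c). Fix $\varepsilon$ in (8), take expectations, and take the supremum over finite sets of projected atoms. Then let $n\to\infty$ and optimize $\varepsilon$.

(b) Enumerate the positive rationals. Choose a finite subfamily whose energy is within one of the full energy at each of the first $n$ rational values of $\varepsilon$. By Proposition 2, for each rational $\varepsilon$,

$$d_n(\varepsilon)\ge\sqrt\kappa\,\varepsilon^{-1/(\gamma-1)}-o_P(1).$$

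Since $d_n$ is nonincreasing, for any rational grid $0=\varepsilon_0<\dots<\varepsilon_k$ the infimum in (8) is at least

$$\min\Big\{b\varepsilon_k,\ \min_{1\le j\le k}\big(b\varepsilon_{j-1}+r\,d_n(\varepsilon_j)\big)\Big\}.$$

Take expectations and let $n\to\infty$. Then refine and extend the grid. ∎

### C.2 From widths to risks

Since $f\asymp(1+|\omega|)^{-1-2H}$, Parseval's identity and Cauchy–Schwarz give $|\int\rho u|=O(\|\rho\|\,\|u\|_{W^{H+1/2,2}})$. So $\int\rho u=\langle\rho,\tilde u\rangle$ for a random $\tilde u\in\mathcal H$ with $\mathbb E\|\tilde u\|^2<\infty$. The output and both risks extend to $\mathcal H$ through

$$x(v)=g(v)+\langle v,\tilde u\rangle.$$

Let $\Delta_n(v)=n^{-1/2}(x_i(v)-y_i)_{i\le n}$, so that $|\Delta_n(v)|^2=R_n(v)$. For an orthonormal basis $(e_j)$, let $\Pi_k$ project onto the first $k$ vectors, and write $v^\perp=\Pi_k^\perp v=v-\Pi_kv$.

**Lemma 3** (Gordon, 1985). *Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, and with equality when $i=i'$. For any constants $\psi_{ij}$, the variable $\min_i\max_j(X_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+\psi_{ij})$.*

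**Lemma 4.** *Let $S_n$ be deterministic, nonempty, countable subsets of a fixed ball of $\mathcal H$. Then*

$$\inf_{v\in S_n}\big(\sqrt{R_n(v)}-\sqrt{R(v)}\big)\ge-\frac{\mathcal W(S_n)}{\sqrt n}-o_P(1),\tag{9}$$

$$\inf_{|z|=1}\ \sup_{v\in S_n}\langle z,\Delta_n(v)\rangle\ge\frac{\mathcal W(S_n)}{\sqrt n}-\sup_{S_n}\sqrt R-o_P(1),\tag{10}$$

*provided the widths are finite.*

*Proof.* By approximation we may take $S_n$ finite.

We first reduce to finitely many relevant coordinates of $g$. Without changing the joint law, write $(\tilde u,y)$ as a function of $g$ and an independent uniform variable $U$. Let $\mathcal F_k=\sigma(U,g(e_1),\dots,g(e_k))$. Replace $(\tilde u,y)$ by

$$\big(\Pi_k\mathbb E[\tilde u\mid\mathcal F_k],\ \mathbb E[y\mid\mathcal F_k]\big).$$

By martingale convergence, the $L^2$ error $\delta_k$ tends to zero. By Cauchy–Schwarz and the law of large numbers, $\Delta_n(v)$ and $\sqrt{R(v)}$ change by at most $O(\delta_k)+o_P(1)$, uniformly on the ball. It therefore suffices to treat the modified model with $k$ fixed.

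In that model,

$$\sqrt n\,\Delta_n(v)=(g_i(v^\perp))_{i\le n}+V\bar v,\qquad\bar v=(\langle v,e_1\rangle,\dots,\langle v,e_k\rangle,-1)^\top.$$

The matrix $V$ has i.i.d. square-integrable rows and is independent of the first term. Condition on $V$. Take independent standard normal $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^n$, and an independent copy of $g$. For unit vectors $z$, define

$$X_{z,v}=\sum_iz_ig_i(v^\perp)+\zeta_0\|v^\perp\|,\qquad Y_{z,v}=\|v^\perp\|\langle z,\zeta\rangle+g(v^\perp).$$

Their covariances differ by

$$(1-\langle z,z'\rangle)\big(\|v^\perp\|\|v'^\perp\|-\langle v^\perp,v'^\perp\rangle\big)\ge0.$$

This vanishes if $z=z'$ or $v=v'$. So Lemma 3 applies with either variable as the outer index, and it extends to the sphere by continuity. The term with $\zeta_0$ is $O_P(1)$.

Put $\mathbf d(v)=\|v^\perp\|\zeta+V\bar v$, so that

$$Y_{z,v}+\langle z,V\bar v\rangle=\langle z,\mathbf d(v)\rangle+g(v^\perp).$$

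The law of large numbers for the Gram matrix of $(\zeta,V)$ gives $|\mathbf d(v)|=\sqrt{nR(v)}+o_P(\sqrt n)$, uniformly on the ball. Gaussian concentration gives $\sup_{S_n}\pm g(v^\perp)=\mathcal W(S_n)+O_P(1)$.

For (9), subtract $\sqrt{nR(v)}$ and take $\min_v\max_z$. For (10), take $\min_z\max_v$ and use $\langle z,\mathbf d(v)\rangle\ge-|\mathbf d(v)|$. ∎

### C.3 Completing the proof

The map $v\mapsto x(v)\in L^2(P)$ is an isometry plus a Hilbert–Schmidt operator. Therefore

$$Q(v):=\mathbb E\,x(v)^2=\langle v,(I+\Gamma)v\rangle$$

with $\Gamma$ compact. The null space $\mathcal N$ of $Q$ is finite-dimensional, and $Q\asymp\|\cdot\|^2$ on $\mathcal N^\perp$. So $R$ has a minimizer $v_*\in\mathcal H$.

A trigonometric polynomial of degree $M$ is the kernel of an SSM with $2M+1$ states and skew-symmetric $A$. By density, $R(v_*)=R_*$, and hence $r(v)^2=Q(v-v_*)$. Compactness of $\Gamma$ also gives, for any orthonormal basis,

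$$\big|Q(v)-Q(\Pi_kv)-\|v^\perp\|^2\big|\le\epsilon_k\|v\|^2,\qquad\epsilon_k\to0.\tag{11}$$

**Part (i).** Fix $b,r,\eta>0$. Let $\mathcal S_n$ be the set of continuous kernels $\rho\in bn^{\gamma/2}\mathcal K$ with $r(\rho)\le r$. There is nothing to prove if it is empty. Otherwise let $S_n$ be a countable $L^1$-dense subset.

Let $\pi$ project onto $\mathcal N^\perp$. The sets $\pi S_n$ are uniformly bounded. Almost surely, applying $\pi$ changes neither risk on $S_n$.

Choose a basis whose first vectors span $\mathcal N+\mathbb Rv_*$. Apply (11) to $\pi(\rho-v_*)$. For large fixed $k$, this gives $\|\rho^\perp\|\le r+\eta$ on $S_n$. Consequently,

$$\mathcal W(\pi S_n)\le\mathcal W\big(bn^{\gamma/2}\Pi_k^\perp\mathcal K\cap(r+\eta)\mathbb B\big)+O(1).$$

Use Lemma 2(a) and (9), and let $\eta\to0$. By continuity of the risks in $L^1$, uniformly on $\mathcal S_n$,

$$\sqrt{R_n(\rho)}\ge\sqrt{R(\rho)}-c\,b^{1/\gamma}r^{1-1/\gamma}-o_P(1).\tag{12}$$

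Next we bound $r(\theta_n)$. Work on the event where $b(\theta_n)\le b$ and both $R_n(\theta_n)$ and $R_n(0)$ are at most $L$. Its probability is close to one for large $b,L$. Choose $r_0>r(0)$ with $\Psi(b,r_0)>\sqrt L+1$. If $r(\theta_n)>r_0$, some kernel $\alpha\rho_{\theta_n}$ with $0<\alpha<1$ has excess risk exactly $r_0^2$. Its training risk is at most $L$ by convexity. By (7) and (12), this has vanishing probability.

So $r(\theta_n)$ is bounded in probability. Applying (12) on finer and finer finite grids of $(b,r)$ proves (1).

**Part (ii).** The lower bound on the infimum follows from (i). For the upper bound, fix $0<b'<b$ and $r,\eta>0$. Choose a trigonometric polynomial $\rho_0$ with $r(\rho_0)\le\eta$, and an orthonormal basis of trigonometric polynomials. With $\mathcal K_n$ from Lemma 2(b), put

$$S_n=\rho_0+\Pi_k^\perp\big(b'n^{\gamma/2}\mathcal K_n\cap r\mathbb B\big).$$

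This set is convex, compact and finite-dimensional. For large fixed $k$, (11) gives $r(\rho)\le r+2\eta$ on it. The projection changes the width by $O(1)$.

By convex separation, $\min_{S_n}|\Delta_n|$ is the negative part of the left side of (10). Lemmas 2(b) and 4 thus give

$$\min_{S_n}\sqrt{R_n}\le\big(\Psi(b',r)+2\eta+o_P(1)\big)_+.\tag{13}$$

It remains to realize the training outputs of each $\rho\in S_n$ by some $\theta\in\Theta_{m_n}$ with $b(\theta)\le b$. Each such $\rho$ is an element of $b'n^{\gamma/2}\mathcal K_n$ plus a trigonometric polynomial with bounded degree and coefficients.

*For $\tau$.* For large $n$, the kernel $\rho$ has degree at most $M_n$, so it is realized in $\Theta_{m_n}$. We have $\int w|\rho|\le b'n^{\gamma/2}+O(1)$ and $|\int\rho\mu|\le\sqrt{Q(\rho)}=O(1)$. Hence $b(\theta)\le b$ for large $n$.

*For weight decay.* The kernel $\rho$ is a nonnegative combination of atoms with total mass at most $b'n^{\gamma/2}+O(1)$. By Carathéodory's theorem in $\mathbb R^n$, there is a kernel

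$$\sum_{j=1}^{n+1}q_j\cos(\omega_js+\vartheta_j),\qquad q_j\ge0,\tag{14}$$

with the same mass and the same $n$ training outputs. Realize each term by a skew-symmetric $2\times2$ block with $\|B_j\|=\|C_j\|=\sqrt{q_j}$. This uses $2n+2$ states and has $\nu(\theta)=\sum_jq_j$.

Finally, optimize $r$ in (13) and let $b'\uparrow b$ and $\eta\to0$. If $\Psi_*(b)<0$, we can choose them so that $\Psi(b',r)+2\eta<0$. The right side of (13) is then zero with probability tending to one. ∎

## D Proof for Theorem 2

The function $\Psi$ is continuous and jointly convex. It is strictly convex and coercive in $r$. For $b>0$, its slope in $r$ at zero is $-\infty$, so it has a unique minimizer $r_b>0$. Consequently $\Psi_*$ is continuous, convex and strictly decreasing from $\sqrt{R_*}$ to $-\infty$. Let $b_*$ be its zero.

Write $R_b=R_*+r_b^2$. Multiplying $\partial_r\Psi(b,r_b)=0$ by $r_b\sqrt{R_b}$ gives

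$$R_b-R_*=(1-1/\gamma)\big(R_b-\Psi_*(b)\sqrt{R_b}\big).$$

Equivalently,

$$R_b+(\gamma-1)\Psi_*(b)\sqrt{R_b}=\gamma R_*.\tag{15}$$

Put $\ell_n=\lambda_nn^{p\gamma/2}$, so the objective is $R_n(\theta)+\ell_nb(\theta)^p$. By passing to subsequences, we may assume $\ell_n\to\ell\in[0,\infty]$. Write $\hat b=b(\hat\theta_n)$ and $\hat r=r(\hat\theta_n)$. All limits below are in probability.

**Case $\ell=0$.** For every $b>b_*$, Theorem 1(ii) provides an interpolator of normalized size at most $b$. Comparing with it gives $\hat R_n\to0$ and $\hat b\le b_*+o_P(1)$. By Theorem 1(i), $\hat r$ is bounded in probability and $\Psi(\hat b,\hat r)\le o_P(1)$.

The only point with $b\le b_*$ and $\Psi(b,r)\le0$ is $(b_*,r_{b_*})$. So $\hat R\to R_{b_*}$, which equals $\gamma R_*$ by (15).

**Case $0<\ell<\infty$.** Let $F(b)=\Psi_*(b)_+^2+\ell b^p$. It is strictly convex on $[0,b_*]$, increasing beyond $b_*$, and has positive slope at $b_*$. Its slope at zero is $-\infty$, because for every $L>0$,

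$$\Psi_*(b)\le\Psi(b,Lb)=\sqrt{R_*}-cL^{1-1/\gamma}b+O(b^2).$$

Hence $F$ has a unique minimizer $b_\ell\in(0,b_*)$. The point $(b_\ell,r_{b_\ell})$ is then the unique minimizer of $\Psi(b,r)_+^2+\ell b^p$.

Theorem 1(ii) bounds the objective at $\hat\theta_n$ by $F(b_\ell)+o_P(1)$. Part (i) then shows that $(\hat b,\hat r)$ is bounded in probability and

$$\Psi(\hat b,\hat r)_+^2+\ell\hat b^p\le\hat R_n+\ell\hat b^p+o_P(1)\le F(b_\ell)+o_P(1).$$

It follows that $(\hat b,\hat r)\to(b_\ell,r_{b_\ell})$ and $\hat R_n\to\Psi_*(b_\ell)^2$. Equation (15) gives (2), as well as $R_*<R_{b_\ell}<\gamma R_*$.

**Case $\ell=\infty$.** Compare with fixed SSMs whose risks approach $R_*$. Since $\lambda_n\to0$, we get $\hat R_n+\ell_n\hat b^p\le R_*+o_P(1)$. Thus $\hat b\to0$, and (1) gives

$$R_*\le\hat R\le\hat R_n+o_P(1)\le R_*+o_P(1).$$

Both risks tend to $R_*$, and (2) follows. ∎

## E Proof for Proposition 1

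Here $\nu=\|B\|\|C\|$, so (7) holds with the weight decay atoms. Theorem 1(i) follows as before.

For part (ii), consider the kernel (14). Discard its zero terms and put $S=\sum_jq_j$. Assign

$$M_j=\lceil(M-n-1)q_j/S\rceil$$

undamped blocks to the frequency $\omega_j$. Give each of them an output vector with norm $q_j/M_j$ and phase $\vartheta_j$. This uses at most $M$ blocks, and the remaining blocks get zero output. Then

$$\nu^2=M\sum_j\frac{q_j^2}{M_j}\le\frac{M}{M-n-1}\,S^2=(1+o(1))S^2.$$

So Theorem 1(ii) holds with the same constant $c$. The same construction realizes any fixed trigonometric polynomial with bounded $\nu$. These are the only facts about the model class used in Appendix D. ∎
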